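# Dense Sensor Networks Lose Half of the Beamforming Gain: Shared Media and Subpolynomial Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperative Gaussian multiple access channel of a dense sensor network, with $N$ full-duplex sensors and perfect feedback from the collector node. At constant total power, two-slot amplify-and-forward achieves a sum rate of about $\frac14\log N$, while the cut-set bound allows $\frac12\log N$. We prove that $\frac14$ is the optimal coefficient when the gains are equal and each sensor remembers only its last $N^{o(1)}$ received symbols. The processing may be nonlinear, and the block length and the use of feedback are unrestricted. More generally, if the gains factor through $r$ propagation modes, the sum power is $P$ and the memory is $m$, the sum rate is at most $\frac r4\log(1+NP)+\frac r4\log(1+P)$, up to terms logarithmic in $m$ and doubly logarithmic in $N$ and $P$. At constant power and subpolynomial memory, this is tight to first order for nondegenerate channels whose collector resolves all the modes. The proof is an anti-concentration argument: every nat that the sensors amplify coherently costs one nat of forwarded noise. The case of unlimited memory is not settled.

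## I. Introduction

A large collection of inexpensive sensors can in principle act as one antenna array. If $N$ sensors with sum power $P$ knew each other's data, they could send about $\frac12\log(1+NP)$ nats per channel use to a collector node. Without cooperation they can send about $\frac12\log(1+P)$. However, the sensors must learn the data over the same medium that they use for beamforming. In this paper, we ask how much of the array gain survives.

El Gamal [1] showed that a rate of order $\log N$ is achievable at constant total power. Liu and Ulukus [2] used this to find the order of the optimal distortion for a Gauss-Markov process. They traced the main gap between their bounds to the unknown sum capacity of the cooperative channel. In [3], they replaced the path-loss law by bounded gains and achieved about $\frac14\log N$ with amplify-and-forward, against an upper bound of $\frac12\log N$. Since the nodes are full-duplex, the factor of two looks like a defect of a scheme that listens and forwards in separate slots. We show that, for equal gains, no code with subpolynomial memory removes it.

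Gastpar and Vetterli [4] obtained the coefficient $\frac14$ for a large relay network whose source may transmit only half of the time. We impose no schedule. Niesen and Diggavi [5] showed that the cut-set bound is tight within a constant for the symmetric diamond network, where the relays do not hear each other. We borrow their idea of predicting a coherent sum from a subset of its terms. In our network the relays do hear each other, and the cut-set bound no longer gives the right coefficient for the codes considered.

Converses beyond the cut-set bound have been obtained from dependence balance [6]–[8] and from concentration of measure [9]. These works treat channels with two users, with common feedback, or with one relay. Our argument concerns the sum of the outputs of many relays with independent noises. It builds on the Fourier method of Esseen [10] and Halász [11].

The mechanism is easiest to see at constant power. One sensor resolves the shared signal to within $1$, and the network as a whole resolves it to within $N^{-1/2}$. New data must enter between these two amplitudes, a range that holds $\frac12\log N$ nats. The collector can read the data only after coherent transmission has lifted them above its noise. We prove that lifting one nat places one nat of the sensors' own noise in the same range, whatever functions the sensors apply. The data therefore get at most half of the range.

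We first prove this upper bound for every power and every gain matrix that factors through $r$ modes. We then give achievable rates, which meet it to first order when $P=N^{o(1)}$ and the channel is nondegenerate. For equal gains and constant power per sensor, we narrow the coefficient of $\log N$ from the interval $[\frac12,1]$ of [3] to $[\frac23,\frac34]$. Finally, we draw the consequences for distortion.

These conclusions require memory $N^{o(1)}$, a restriction similar to the finite-length relay processing of [12]. They concern independent messages, and they do not cover the path-loss gains of [1], [2] with a positive exponent.

## II. System Model

There are $N\ge2$ sensors and a collector, node $0$. They share a medium with $r$ modes. At time $t$, sensor $i$ transmits $X_{i,t}\in\mathbb R$, and

$$
\Phi_t=\sum_{j=1}^N a_jX_{j,t},\qquad Y_{i,t}=b_i^T\Phi_t+Z_{i,t},\qquad Y_{0,t}=H_0\Phi_t+Z_{0,t}. \tag{1}
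$$

The vectors $a_j,b_i\in\mathbb R^r$ have Euclidean norm at most $1$, and the $r\times r$ matrix $H_0$ has operator norm at most $1$. All noise components are independent standard Gaussians. The gain from sensor $j$ to sensor $i$ is $h_{ji}=b_i^Ta_j$. We include in $Y_{i,t}$ the sensor's own signal, which it knows.

The *equal-gain channel* has $r=1$, $a_j=b_i=1$ and a constant $H_0=h\in(0,1]$. It is the model of [2] with path-loss exponent zero, and it belongs to the class studied in [3].

We call a sequence of channels with fixed $r$ *regular* if, for some $\mu>0$ independent of $N$, all singular values of

$$
H_0\qquad\text{and}\qquad \Gamma=\frac1N\sum_i a_ib_i^T
$$

are at least $\mu$. The equal-gain channel is regular. So is a reciprocal medium, $a_i=b_i$, in which the sensors excite every mode and the collector resolves every mode. The upper bound does not need regularity.

The sensors hold independent uniform messages $W_1,\dots,W_N$. A code has *memory $m\ge1$* if

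$$
X_{i,t}=f_{i,t}\big(W_i;\ Y_{i,t-m},\dots,Y_{i,t-1};\ Y_{0,1},\dots,Y_{0,t-1}\big) \tag{2}
$$

for some measurable functions $f_{i,t}$. Each sensor thus has perfect feedback of the collector's entire past, which subsumes any signal the collector could transmit. Processing in blocks of length at most $m$, under an outer code of any length, is a special case.

A code of length $T$ must satisfy $\sum_{i,t}\mathbb EX_{i,t}^2\le TP$. Let $C_m^N$ be the supremum of the sum rates achievable with vanishing error probability as $T\to\infty$.

Let $C_u^N$ be the capacity when the sensors form a single transmitter. It is at most $\frac r2\log(1+NP)$. For a regular channel, Cauchy–Schwarz gives $\frac1N\sum_ia_ia_i^T\succeq\mu^2I$, and hence

$$
C_u^N=\frac r2\log(1+NP)+O(1). \tag{3}
$$

Logarithms are natural, and $L=\log(2N(1+P))>1$. We write $\gamma_\tau$ for the $\mathcal N(0,\tau I)$ density in any dimension, and $\gamma=\gamma_1$. In Sections III and IV, the constants in $O(\cdot)$ are absolute.

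## III. Sums of Independent Random Vectors

Let $\Lambda$ be a finite measure on $\mathbb R^d$ with bounded support, and let $s\ge1$. Define

$$
\psi(\xi)=\int(1-\cos\langle\xi,x\rangle)\,\Lambda(dx),\qquad \|\xi\|_\Lambda=\int|\langle\xi,x\rangle|\,\Lambda(dx),
$$

$$
\Omega=\int_{\mathbb R^d}e^{-\|\xi\|_\Lambda-s|\xi|}\,d\xi .
$$

Later, $\Lambda$ will describe the fluctuations of the individual sensor outputs. Then $\psi$ measures the randomness of their sum, and $\|\cdot\|_\Lambda$ measures how far the sum can move when they fluctuate together. The first lemma relates the two.

**Lemma 1.** *Suppose that $\Lambda(\mathbb R^d)\le N$ and $\int|x|^2\Lambda(dx)\le s^2$. If $\xi\sim\mathcal N(0,\frac N2I)$ and $0<\epsilon\le1$, then*

$$
\mathbb E\,e^{-d\epsilon\psi(\xi)}\le(6s/\sqrt\epsilon)^d\,\Omega .
$$

*Proof.* We start with a scalar estimate. Let $\xi_1\sim\mathcal N(0,N/2)$ and $\varrho,\lambda>0$. By unimodality, the density of $\vartheta+\varrho\xi_1$ modulo $2\pi$ is at most $\frac1{2\pi}+\frac1{\varrho\sqrt{\pi N}}$. Also, $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$. Therefore, for every $\vartheta$,

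$$
\mathbb E\,e^{-\lambda(1-\cos(\vartheta+\varrho\xi_1))}\le\frac3{\sqrt\lambda}\Big(1+\frac1{\varrho\sqrt N}\Big). \tag{4}
$$

For a subspace $H$, let $\xi_H$ be the projection of $\xi$ on $H$. Let $\Omega(H)$ be the integral defining $\Omega$ taken over $H$, with $\Omega(\{0\})=1$. We show by induction on $j=\dim H$ that

$$
\mathbb E\,e^{-j\epsilon\psi(\xi_0+\xi_H)}\le(6s/\sqrt\epsilon)^j\,\Omega(H)\qquad\text{for all }\xi_0\in\mathbb R^d. \tag{5}
$$

The case $j=0$ is trivial. For $j\ge1$, let $\varrho(x)$ be the length of the projection of $x$ on $H$, and put $M=\int\varrho\,d\Lambda$. Every unit vector $e\in H$ has $\|e\|_\Lambda\le M$. Integrating along $e$ and using the triangle inequality gives

$$
\Omega(H\cap e^\perp)\le\tfrac12(M+s)\,\Omega(H). \tag{6}
$$

If $M\le s$, choose any $e$ and replace $j\epsilon\psi$ by $(j-1)\epsilon\psi$. Condition on $\langle\xi,e\rangle$. The induction hypothesis and (6) give (5).

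If $M>s$, let $\pi(dx)=\varrho(x)\Lambda(dx)/M$, a probability measure. Jensen's inequality gives, for every $\zeta$,

$$
e^{-\epsilon\psi(\zeta)}\le\int\exp\Big(-\frac{\epsilon M}{\varrho(x)}(1-\cos\langle\zeta,x\rangle)\Big)\pi(dx).
$$

Apply this to one of the $j$ factors $e^{-\epsilon\psi}$ in (5). Fix $x$, and let $e$ be the direction of its projection on $H$. The new factor depends on $\xi_H$ only through $\xi_1=\langle\xi,e\rangle$. Given $\xi_1$, the induction hypothesis and (6) bound the expectation of the other $j-1$ factors by $(6s/\sqrt\epsilon)^{j-1}M\,\Omega(H)$.

We have $\int\varrho\,d\pi\le s^2/M$ and $\int\varrho^{-1}d\pi\le N/M$. By (4) and Cauchy–Schwarz, the average of the new factor over $\xi_1$ and $x$ is at most

$$
\frac3{\sqrt{\epsilon M}}\int\Big(\sqrt\varrho+\frac1{\sqrt{N\varrho}}\Big)d\pi\le\frac{3(s+1)}{M\sqrt\epsilon}\le\frac{6s}{M\sqrt\epsilon}.
$$

This proves (5). Take $H=\mathbb R^d$ and $\xi_0=0$. ∎

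Next we need a density that covers all the coherent displacements. For $\theta>0$, let $g$ be the continuous density with characteristic function

$$
\exp\big(-2d\theta(\|\xi\|_\Lambda+s|\xi|)\big). \tag{7}
$$

It is the convolution of a symmetric $1$-stable law with an isotropic Cauchy density. The connection between such laws and convex bodies is classical; see [13].

**Lemma 2.** *If $|\langle\xi,w\rangle|\le\theta(\|\xi\|_\Lambda+s|\xi|)$ for all $\xi$, then $g(w)\ge\frac12(4\pi d\theta)^{-d}\,\Omega$.*

*Proof.* Write $\kappa(\xi)=\theta(\|\xi\|_\Lambda+s|\xi|)$. By homogeneity, $\int\kappa e^{-2d\kappa}=\frac12\int e^{-2d\kappa}$. Fourier inversion and $1-\cos t\le|t|$ give

$$
g(0)-g(w)\le(2\pi)^{-d}\int\kappa e^{-2d\kappa}=\tfrac12g(0).
$$

Finally, $g(0)=(4\pi d\theta)^{-d}\Omega$. ∎

## IV. An Upper Bound on the Sum Capacity

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c$ such that, for every channel of the form (1), every $P>0$ and every $m\ge1$,*

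$$
C_m^N\le\frac r4\log(1+NP)+\frac r4\log(1+P)+c\,r\log(2rmL).
$$

We bound the information carried by a short frame in two ways. A measure of the forwarded noise enters the two bounds with opposite signs, and it cancels when they are added.

Consider a frame of $n$ slots, and put $d=rn$ and $\ell=6dL$. Then $X_i,Y_i\in\mathbb R^n$ and $\Phi,Y_0\in\mathbb R^d$. Products such as $a_iX_i$, $b_i^Tu$ and $H_0u$ are formed slot by slot. Assume that

$$
X_i=f_i(\Theta_i;Y_i,Y_0),\qquad\sum_i\mathbb E|X_i|^2\le nP,
$$

where slot $t$ of $f_i$ depends only on earlier slots of $Y_i$ and $Y_0$. The initial states $\Theta=(\Theta_1,\dots,\Theta_N)$ are independent of the noise in the frame, and their joint law is arbitrary.

Fix $0<q\le\frac12$. Independently of everything else, put each sensor in a set $\mathcal A$ with probability $q$, in a set $\mathcal B$ with probability $q$, and in neither otherwise. We will bound

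$$
\mathcal I=I(\Theta;Y_0\mid\mathcal C),\qquad\mathcal C=(\mathcal A,\mathcal B,\Theta_{\mathcal A\cup\mathcal B}).
$$

Since $\mathcal A$ is independent of the inputs, $\Phi_{\mathcal A}=q^{-1}\sum_{i\in\mathcal A}a_iX_i$ satisfies

$$
\mathbb E|\Phi-\Phi_{\mathcal A}|^2\le nP/q. \tag{8}
$$

The same holds for $\Phi_{\mathcal B}$. We will also use the standard bound

$$
I(\Theta;J\mid\mathcal C)\le\mathbb E\log\frac{p(J\mid\Theta,\mathcal C)}{Q(J\mid\mathcal C)}, \tag{9}
$$

valid for any observation $J$ and any conditional density $Q$.

### A. A Fine Observation of One Frame

Let $\bar Z=\frac1N\sum_ib_iZ_i$, and let $G\sim\mathcal N(0,\frac1{2N}I_d)$ be independent of everything else. Define

$$
\Delta=\bar Z+G,\qquad U=\Phi+\Delta,\qquad\tilde Z_i=Y_i-b_i^TU=Z_i-b_i^T\Delta .
$$

Then $\mathbb E|\Delta|^2\le2d/N$. Since $|b_i|\le1$,

$$
\sum_i|Z_i|^2+2N|\Delta-\bar Z|^2-\sum_i|\tilde Z_i|^2\ \ge\ \frac N2|\Delta|^2+\frac N2|\Delta-2\bar Z|^2 .
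$$

By causality, the density of $(U,Y_1,\dots,Y_N,Y_0)$ given $\Theta$ is the density of the noises $(\Delta,Z_1,\dots,Z_N,Z_0)$ evaluated at the corresponding residuals. The change from $Y_i$ to $\tilde Z_i$ has unit Jacobian. The last inequality therefore bounds the density of $(U,\tilde Z,Y_0)$:

$$
p(u,z,y_0\mid\Theta)\le N^{d/2}\exp\Big(-\frac N4\Big|u-\sum_ia_ix_i(z_i)\Big|^2\Big)\prod_i\gamma(z_i), \tag{10}
$$

where $x_i(z)=f_i(\Theta_i;b_i^Tu+z,y_0)$.

Write $\mathbb E_z$ for expectation over independent standard Gaussian $z_i$, with all other variables held fixed. Under $\mathbb E_z$ the sensor outputs $x_i$ are independent. With $\xi\sim\mathcal N(0,\frac N2I_d)$, define

$$
\rho=\mathbb E_\xi\prod_{i\in\mathcal B}\big|\mathbb E_z\,e^{\mathrm i\langle\xi,a_ix_i\rangle}\big|\in(0,1]. \tag{11}
$$

We evaluate $\rho$ at $(u,y_0)=(U,Y_0)$. The quantity $-\mathbb E\log\rho$ is our measure of forwarded noise.

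**Lemma 3.** *We have*

$$
\mathcal I\le\frac d2\log(1+NP)+\mathbb E\log\rho+O\big(d\log(1/q)\big).
$$

*In particular, $\mathbb E\log\rho$ is finite.*

*Proof.* Insert $e^{-N|w|^2/4}=\mathbb E_\xi e^{\mathrm i\langle\xi,w\rangle}$ in (10), and integrate over $z_i$ for $i\notin\mathcal A$. This gives

$$
p(u,y_{\mathcal A},y_0\mid\Theta,\mathcal C)\le N^{d/2}\rho\prod_{i\in\mathcal A}\gamma(y_i-b_i^Tu).
$$

Put $\tau=(P+1/N)/q$ and

$$
Q_1=\gamma_\tau\Big(u-\frac1q\sum_{i\in\mathcal A}a_if_i(\Theta_i;y_i,y_0)\Big)\,\gamma(y_0-H_0u)\prod_{i\in\mathcal A}\gamma(y_i-b_i^Tu).
$$

This is a density in $(u,y_{\mathcal A},y_0)$. To see this, integrate from the last slot to the first, taking the $y$ variables before $u$ in each slot.

By (8), $\mathbb E|U-\Phi_{\mathcal A}|^2\le4d\tau$. Also $\mathbb E|Y_0-H_0U|^2\le2d$. Applying (9) to $J=(U,Y_{\mathcal A},Y_0)$ gives

$$
\mathcal I\le\frac d2\log(N\tau)+\mathbb E\log\rho+O(d),
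$$

which is the claim. ∎

Lemma 3 says that the data and the forwarded noise share one budget.

### B. A Coarse Observation of One Frame

The real outputs are dependent, because every sensor hears all the others. The next lemma transfers strong probability estimates from $\mathbb E_z$ to the real network.

**Lemma 4.** *Let $\mathcal D$ be an event determined by $(\Theta,\mathcal B,U,Y_0,\tilde Z)$. Suppose that, for every value of $(\Theta,\mathcal B,U,Y_0)$, its section in $\tilde Z$ has standard Gaussian measure at most $e^{-\ell}$. Then $\Pr(\mathcal D)\le2/L$.*

*Proof.* We have $\mathbb E(|U|^2+|Y_0|^2)\le2d(1+NP)$. By Markov's inequality, with probability at least $1-1/L$, the pair $(U,Y_0)$ lies in a fixed ball of volume at most $(2\pi e(1+NP)L)^d$. By (10), the part of $\mathcal D$ over this ball has probability at most

$$
N^{d/2}\big(2\pi e(1+NP)L\big)^de^{-\ell}\le e^{5dL-\ell}\le1/L.
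$$

Adding the two probabilities proves the lemma. ∎

We now show that any information beyond the noncooperative rate must be paid for with forwarded noise.

**Lemma 5.** *We have*

$$
\mathcal I\le\frac d2\log(1+P)-\mathbb E\log\rho+O\big(d\log(\ell/q)\big).
$$

*Proof.* Set

$$
\beta=\ell\sqrt{1+P},\qquad s=9\ell\beta,\qquad\theta=3\sqrt d/q .
$$

A bar on $f_i$ or $x_i$ denotes clipping of every coordinate to $[-\beta,\beta]$. Let $V=U+\Delta'$, where $\Delta'$ is independent of everything else and uniform on the centered cube of half-side $1/(\ell\sqrt d)$. Thus $|V-U|\le1/\ell$.

*Step 1: a reference density.* Let $\nu$ be the standard Gaussian density on $\mathbb R^n$ conditioned on $|z|\le\ell$. Given $\mathcal C$ and $(v,y_0)$, put

$$
\varphi_i(z)=a_i\bar f_i(\Theta_i;b_i^Tv+z,y_0),\qquad i\in\mathcal B,
$$

$$
\hat v=\frac1q\sum_{i\in\mathcal B}\int\varphi_i(z)\nu(z)\,dz,\qquad\Lambda=\sum_{i\in\mathcal B}\mathrm{Law}\big(\varphi_i(z)-\varphi_i(z')\big),
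$$

where $z,z'$ are independent with density $\nu$. Let $g$ be given by (7), and define

$$
Q_2(v,y_0)=\tfrac12\big[g(v-\hat v)+\gamma_{1+NP}(v)\big]\,\gamma(y_0-H_0v).
$$

Although $g$ and $\hat v$ depend on $(v,y_0)$, this is a density. The first $t$ slots of $\hat v$, and the projection of $\Lambda$ on those slots, depend only on slots $1,\dots,t-1$ of $(v,y_0)$. Integrating $g$ over its last slot gives the density of the form (7), with the same constants, for the projected measure. This holds at every point, because $g$ is a convolution with an isotropic Cauchy density. Integrating $Q_2$ successively over $y_{0,n},v_n,y_{0,n-1},v_{n-1},\dots$ therefore gives $1$.

*Step 2: a likely event.* Let

$$
\chi=\sum_{i\in\mathcal B}\mathbb E_z\min(1,|x_i|^2/\beta^2).
$$

Let $\mathcal G$ be the event that

$$
\sum_i|X_i|^2\le\beta^2,\qquad|\Delta|\le\beta,\qquad|\Phi-\Phi_{\mathcal B}|\le\beta/q, \tag{12}
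$$

$$
\chi\le4\ell,\qquad\Big|\sum_{i\in\mathcal B}a_i\big(\bar x_i(\tilde Z_i)-\mathbb E_z\bar x_i\big)\Big|\le12\ell\beta\sqrt d. \tag{13}
$$

By Markov's inequality, each condition in (12) fails with probability at most $1/\ell$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, the exponential Markov inequality bounds the Gaussian measure of $\{\sum_i|x_i|^2\le\beta^2\}$ by $e^{1-\chi/2}$. If $\chi>4\ell$, this is at most $e^{-\ell}$.

If $\chi\le4\ell$, consider one coordinate of the sum in (13) under $\mathbb E_z$. Its terms are independent, centered and bounded by $2\beta$, and their total variance is at most $4\ell\beta^2$. By Bernstein's inequality, its magnitude exceeds $12\ell\beta$ with probability at most $2e^{-6\ell}$. A union bound over the coordinates gives $2de^{-6\ell}\le e^{-\ell}$.

Applying Lemma 4 to these two cases yields

$$
\Pr(\mathcal G^c)\le3/\ell+4/L\le5/L. \tag{14}
$$

*Step 3: comparing $g$ with $\rho$ on $\mathcal G$.* Take $(u,v,y_0)=(U,V,Y_0)$, and put $e_i=b_i^T(u-v)$, so that $|e_i|\le1/\ell$. Under $\mathbb E_z$, the vector $a_i\bar x_i$ has the law of $\varphi_i(z)$ with $z\sim\mathcal N(e_i,I)$.

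We have $\ell-1\ge\sqrt n+\sqrt{2\log N}$. By Gaussian concentration, both $\mathcal N(0,I)$ and $\mathcal N(e_i,I)$ give mass at most $1/N$ to $\{|z|>\ell\}$. On $\{|z|\le\ell\}$, the ratio $\gamma(z-e_i)/\gamma(z)$ lies in $[e^{-3/2},e]$. Hence

$$
\tfrac19\nu(z)\le\gamma(z-e_i)\le3\nu(z),\qquad|z|\le\ell. \tag{15}
$$

We first use the upper bound in (15). Write

$$
\sum_{i\in\mathcal B}a_i\mathbb E_z\bar x_i-q\hat v=\sum_{i\in\mathcal B}\iint\big(\varphi_i(z)-\varphi_i(z')\big)\gamma(z-e_i)\nu(z')\,dz\,dz'.
$$

Splitting the integral at $|z|=\ell$ shows that the inner product of this vector with $\xi$ has magnitude at most $3\|\xi\|_\Lambda+2\beta\sqrt n\,|\xi|$. On $\mathcal G$ no actual input is clipped, so $X_i=\bar x_i(\tilde Z_i)$. Combining this with (12), (13) and $|V-U|\le1$ gives

$$
|\langle\xi,V-\hat v\rangle|\le\frac1q\big(3\|\xi\|_\Lambda+17\ell\beta\sqrt d\,|\xi|\big)\le\theta(\|\xi\|_\Lambda+s|\xi|).
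$$

By Lemma 2,

$$
g(V-\hat v)\ge\tfrac12(4\pi d\theta)^{-d}\,\Omega. \tag{16}
$$

We now use the lower bound in (15). The mass of $\Lambda$ is at most $N$, and

$$
\int|x|^2\Lambda(dx)\le18\sum_{i\in\mathcal B}\mathbb E_z|\bar x_i|^2\le18n\beta^2\chi\le s^2 .
$$

With $x_i'$ an independent copy of $x_i$, let

$$
\Psi(\xi)=\sum_{i\in\mathcal B}\Big(1-\big|\mathbb E_ze^{\mathrm i\langle\xi,a_ix_i\rangle}\big|^2\Big)=\sum_{i\in\mathcal B}\mathbb E_z\big[1-\cos\langle\xi,a_i(x_i-x_i')\rangle\big].
$$

Clipping changes the last sum by at most $4\chi\le16\ell$. Thus (15) gives $\Psi\ge\psi/81-16\ell$. Since $|t|\le e^{-(1-t^2)/2}$ and $\Psi\ge0$,

$$
\rho\le\mathbb E_\xi e^{-\Psi/2}\le\mathbb E_\xi e^{-\Psi/(2\ell)}\le e^8\,\mathbb E_\xi e^{-\psi/(162\ell)}\le e^8\big(6s\sqrt{162d\ell}\big)^d\,\Omega. \tag{17}
$$

The last step is Lemma 1 with $\epsilon=1/(162d\ell)$. Dividing (17) by (16) eliminates $\Omega$. On $\mathcal G$,

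$$
\log\frac\rho{g(V-\hat v)}\le\frac d2\log(1+P)+O\big(d\log(\ell/q)\big). \tag{18}
$$

*Step 4: averaging.* On $\mathcal G^c$, use $\rho\le1$ and the Gaussian term of $Q_2$. Since $\mathbb E|V|^2=O(d(1+NP))$ and $\log(1+NP)\le L$, (14) gives

$$
\mathbb E\big[-\mathbf 1_{\mathcal G^c}\log\gamma_{1+NP}(V)\big]=O(d).
$$

Also $\mathbb E|Y_0-H_0V|^2=O(d)$. Together with (18), this gives

$$
\mathbb E[-\log Q_2(V,Y_0)]\le\frac d2\log(1+P)-\mathbb E\log\rho+O\big(d\log(\ell/q)\big).
$$

Finally, the differential entropy of $(V,Y_0)$ given $(\Theta,\mathcal C)$ is at least the sum of those of $Z_0$ and $\Delta'$. It is therefore at least $-O(d\log\ell)$. Apply (9) with $J=(V,Y_0)$. ∎

Adding Lemmas 3 and 5, we obtain

$$
\mathcal I\le\frac d4\log(1+NP)+\frac d4\log(1+P)+c'd\log(dL/q) \tag{19}
$$

for an absolute constant $c'$. The right side, including its dependence through $L$, is increasing and concave in $P$.

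### C. Codes of Arbitrary Length

*Proof of Theorem 1.* Take reliable codes with memory $m$ and sum rate $R$. Put $n=m\lceil L\rceil$ and $q=1/(2L)$, and pad $T$ to a multiple of $n$. Draw $\mathcal A,\mathcal B$ once, and let $\mathcal C_0=(\mathcal A,\mathcal B,W_{\mathcal A\cup\mathcal B})$. Write $Y_0^{(k)}$ for the collector's output in frame $k$. By Fano's inequality,

$$
(1-2q)TR\le\sum_kI\big(W;Y_0^{(k)}\mid Y_0^{(<k)},\mathcal C_0\big)+o(T).
$$

For a given $k$, let $O_i$ be the last $m$ symbols received by sensor $i$ before frame $k$, and put $\Theta_i=(W_i,O_i)$. The $k$th term is at most

$$
I\big(\Theta;Y_0^{(k)}\mid Y_0^{(<k)},\mathcal C\big)+I\big(W;O_{\mathcal A\cup\mathcal B}\mid Y_0^{(<k)},\mathcal C_0\big). \tag{20}
$$

Conditioned on a value of $Y_0^{(<k)}$, the frame satisfies the assumptions of (19), with $P$ replaced by the conditional average power in that frame. By concavity, the first terms in (20) sum to at most $T/n$ times the right side of (19).

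For the second term, move the last $m$ collector outputs from the conditioning into the observation. By the chain rule, this can only increase it. Since the channel is memoryless, the result is at most the sum, over those $m$ slots, of

$$
I(\Phi_t;Y_{0,t},\dots,Y_{N,t})\le\frac r2\log\big(1+(N+1)\mathbb E|\Phi_t|^2\big).
$$

We have $\sum_t\mathbb E|\Phi_t|^2\le TNP$. By concavity, the second terms in (20) sum to at most

$$
\frac{Tm}n\cdot\frac r2\log\big(1+2N^2Pn/m\big)=O(rT).
$$

Finally, $R\le C_u^N\le rL/2$ gives $2qR\le r/2$, and $\log(dL/q)=O(\log(2rmL))$. Divide by $T$ and let $T\to\infty$. ∎

## V. A Lower Bound on the Sum Capacity

### A. Regular Channels

The following is the two-slot scheme of [3], [4], written for $r$ modes. It uses no feedback.

**Theorem 2.** *For a regular channel and every $m\ge1$,*

$$
C_m^N\ge\frac r4\log\Big(1+\frac{\mu^6NP^2}{2(1+P)}\Big).
$$

*Proof.* In the first slot, the sensors send independent Gaussian code symbols of power $P/N$. The covariance of $\Phi_1$ is then at least $\mu^2PI$, and $\mathbb EY_{i,1}^2\le1+P$. In the second slot, sensor $i$ sends $\omega Y_{i,1}$, where $\omega^2=P/(N(1+P))$. The collector receives

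$$
\omega NH_0\Gamma\Phi_1+\omega H_0\sum_ia_iZ_{i,1}+Z_{0,2}.
$$

The signal covariance is at least $\omega^2N^2\mu^6PI$, and the noise covariance is at most $2I$. This is a memoryless Gaussian multiple access channel, used once every two slots, and its sum rate gives the claim. ∎

### B. The Equal-Gain Channel

When the power grows polynomially, listening and transmitting at the same time improves on two slots.

**Theorem 3.** *Consider the equal-gain channel with $P=\Theta(N^p)$, where $p>0$ is rational. Let $n,k$ be positive integers with $n=(2+p)k$. For $m\ge n-1$,*

$$
C_m^N\ge\frac{(1+p)^2}{2(2+p)}\log N-O(1).
$$

*Proof.* Any $n$ positive numbers with product $1$ are the singular values of a real lower triangular matrix with unit diagonal [14]. Let $F$ be such a matrix, with $k$ singular values $N^{(1+p)/2}$ and $n-k$ singular values $N^{-1/2}$. In each frame of $n$ slots, let

$$
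X_i=\zeta_i+\tfrac1N(I-F)Y_i ,
$$

where the $\zeta_i\sim\mathcal N(0,N^{p-1}I)$ are independent code symbols. This is causal, because $I-F$ is strictly lower triangular. With $\zeta=\sum_i\zeta_i$ and $\bar Z=\frac1N\sum_iZ_i$, summing over $i$ gives

$$
\Phi+\bar Z=F^{-1}(\zeta+\bar Z),\qquad X_i=\zeta_i+\tfrac1N(\Phi-\zeta)+\tfrac1N(I-F)(Z_i-\bar Z).
$$

Hence $\mathbb E|\Phi|^2=O(N^{1+p})$, and the sum power is $O(N^p)$.

Project $Y_0=h\Phi+Z_0$ on the $n-k$ output directions in which $F^{-1}$ has gain $\sqrt N$. There the signal covariance is $h^2N^{1+p}I$ and the noise covariance is $O(1)$. The sum rate is at least $\frac{n-k}{2n}(1+p)\log N-O(1)$.

To meet the constant in the power constraint, run the scheme on a small enough fixed fraction of the sensors. This costs $O(1)$ in rate. ∎

## VI. Comparison of Lower and Upper Bounds

Theorems 1 and 2 meet when the total power is constant, or more generally when $|\log P|=o(\log N)$.

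**Corollary 1.** *For a regular channel with $|\log P|=o(\log N)$ and $1\le m=N^{o(1)}$,*

$$
C_m^N=\Big(\frac r4+o(1)\Big)\log N=\Big(\frac12+o(1)\Big)C_u^N .
$$

*If $P$ and $m$ are constants, then $C_m^N=\frac r4\log N+O(\log\log N)$.*

In this region, full-duplex operation, nonlinear relaying and perfect feedback together add only $o(\log N)$ to the two-slot scheme. By Theorem 1, a gain of $\epsilon\log N$ would require memory at least $N^{\epsilon/(cr)-o(1)}$.

The cut-set bound does not detect this loss. Take equal gains with $h=1$, and inputs $X_i=\sqrt{P/(2N)}\,(G_0+G_i)$ with independent standard Gaussians $G_0,\dots,G_N$. Consider a cut with $j$ sensors on the transmitting side. Their sum has conditional variance $\frac P{2N}\big(j+\frac{j^2}{N-j+1}\big)$, and it is heard by $N-j+1$ receivers. The cut value is therefore at least

$$
\tfrac12\log(1+jP/2)\ge\tfrac jN\cdot\tfrac12\log(1+NP/2).
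$$

So equal rates with sum $\frac12\log(1+NP/2)$ satisfy every cut.

The other case emphasized in [2] is a constant power per sensor, $P=NP_{\rm ind}$. For equal gains and $2\le m=N^{o(1)}$, Theorems 1 and 3 give

$$
\tfrac23\log N-O(1)\le C_m^N\le\big(\tfrac34+o(1)\big)\log N,
$$

while $C_u^N=\log N+O(1)$. Neither two-slot forwarding nor full cooperation has the right coefficient here, but our bounds do not meet. For $P=N^p$ with $-1<p<0$, Theorem 1 gives $C_m^N\le(\frac12+o(1))C_u^N$, and we do not claim that this is tight.

We finally return to distortion. Let $D_p(R)$ be the distortion-rate function of the observed process, with one channel use per realization. Liu and Ulukus [2] lower bound the distortion by $D_p(C_u^N)$. A separation-based scheme combines a source code with a reliable channel code for independent messages. If the channel code has memory $m$, the distortion is at least $D_p(C_m^N)$, whatever source code is used.

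**Corollary 2.** *Consider the equal-gain channel with constant $P$, and separation-based schemes whose channel codes have memory $N^{o(1)}$.*

*(a) For the Gauss-Markov process on $[0,T_0]$ with autocorrelation $\frac{\sigma^2}{2\eta}e^{-\eta|\tau|}$, the distortion is at least*

$$
(1-o(1))\frac{8\sigma^2T_0}{\pi^2\log N}=(2-o(1))\,D_p(C_u^N).
$$

*(b) For a Gaussian process with $K<\infty$ nonzero Karhunen-Loeve eigenvalues, the distortion is at least $N^{-1/(2K)-o(1)}$, while $D_p(C_u^N)=\Theta(N^{-1/K})$.*

*Proof.* In case (a), the eigenvalues satisfy $\lambda_k\sim\sigma^2T_0^2/(\pi k)^2$ [2]. Reverse water-filling with $j$ active components gives rate $R\sim\sum_{k=1}^{j}\log(j/k)\sim j$ and distortion $\sim2\sigma^2T_0/(\pi^2j)$. Thus $D_p(R)\sim2\sigma^2T_0/(\pi^2R)$. In case (b), reverse water-filling gives $D_p(R)=\Theta(e^{-2R/K})$. In both cases, apply Corollary 1. ∎

## VII. Conclusion

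We have shown that sensors with subpolynomial memory, sharing a regular finite-mode channel at constant total power, have a sum capacity asymptotically equal to half of the full-cooperation capacity. The loss comes from the noise that any coherent amplification returns to the medium, and two-slot amplify-and-forward is optimal to first order. For equal gains, separation-based schemes with such channel codes stay a factor of at least $2-o(1)$ above the distortion lower bound of [2].

The proof loses a factor polynomial in the frame length in each dimension, so it does not reach codes with unlimited memory. Whether such codes can exceed $\frac14\log N$ on the equal-gain channel is left open, as is the exact coefficient at constant power per sensor.
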